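\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Risk-Sensitive Games of Mean Reversion]{Risk-Sensitive Games of Mean Reversion: The Multi-parameter Spectrum Can Have Interior}
\author{Claude}
\date{Autonomous unpublished manuscript}

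\begin{abstract}
The stationary Nash equilibria of a risk-sensitive ergodic game on $\Rd$ solve a multi-parameter eigenvalue problem. We ask whether a Foster--Lyapunov condition makes its solutions isolated, at least for generic data, and show that it does not. We treat games in which $N$ players, with scalar actions, control the mean reversion of a diffusion, and whose data are close to state-independent data with a nondegenerate strict one-shot equilibrium. If an explicit $N\times N$ matrix has no eigenvalue on the imaginary axis, we find all stationary equilibria uniformly close to the one-shot equilibrium. When $k$ eigenvalues have negative real part, these equilibria form a single point if $k=0$, a $2k$-parameter family if $d=1$, and an infinite-dimensional family if $k\ge1$ and $d\ge2$. For two players with additive drift and costs this gives a sharp threshold. Above it, under an explicit nondegeneracy condition, the sets of equilibrium costs of all nearby games contain a common disc.
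\end{abstract}

\maketitle

\section{Introduction}

We study how many stationary Nash equilibria a stable stochastic differential game on $\Rd$ can have when its costs are risk-sensitive and ergodic. For a single controller, a Foster--Lyapunov condition acts as a boundary condition at infinity: it makes the optimal cost a simple principal eigenvalue of the Hamilton--Jacobi--Bellman (HJB) operator \cite{ABS}. For games, the emphasis has been on existence. Borkar and Ghosh \cite{BG} treat risk-neutral costs, and Ghosh and Pradhan \cite{GP} treat risk-sensitive costs in a bounded domain. Ghosh, Kumar, Pal and Pradhan \cite{GKPP} pass to the whole space. Assuming a Foster--Lyapunov condition and additive drift and costs (ADAC), they prove that stationary equilibria exist and identify them with the solutions of a multi-parameter principal eigenvalue problem. Its eigenvalues $(\lambda_1,\lambda_2)$ are the equilibrium costs, and we call the set of them the \emph{spectrum} of the game. Does the Lyapunov condition still act as a boundary condition for the coupled system? That is, are the solutions isolated, at least for generic data?

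Results for other models suggest that they are. Haller and Lagunoff \cite{HL} and Doraszelski and Escobar \cite{DE} prove that generic finite discounted stochastic games have finitely many stationary equilibria. Wang \cite{Wa} studies a finite horizon risk-sensitive diffusion game with quadratic effort costs, where continua of equilibria occur but uniqueness is generic in the terminal payoff. In the other direction, Cardaliaguet and Rainer \cite{CR} obtain many equilibria of ergodic diffusion games, using history-dependent punishments. Closest in spirit to the present work are the continua of stationary equilibria found by Tsutsui and Mino \cite{TM} and by Dockner and Long \cite{DL}; see also Bressan and Priuli \cite{BP}. Those games are deterministic and discounted, the state is scalar, and the continuum comes from an ordinary differential equation that lacks a boundary condition. We know of no earlier open set of nondegenerate ergodic games with a continuum of stationary equilibria.

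We show that the answer to the question is negative, and we give an exact local criterion in a class of games. The players have scalar actions and control the rate of mean reversion of the state. We start from a reference game with state-independent data and a nondegenerate strict one-shot equilibrium $u^0$ (Assumption~\ref{A1}). We then allow all small $C^5_b$ perturbations of the costs, the rate, the drift and the diffusion matrix. Each player, taken alone, faces a strongly confining drift. The linearized system, however, has the matrix drift $-Mx$ with $M$ given by \eqref{M}, and this drift can have outward directions. Our main results are the following.

\begin{itemize}
\item \emph{Local structure of the equilibrium set} (Theorem~\ref{T51}). Suppose that $M$ has no eigenvalue on the imaginary axis and has $k$ eigenvalues with negative real part. In every game near the reference game, the stationary equilibria uniformly close to $u^0$ form a single point if $k=0$. If $k\ge1$, they form a $2k$-parameter family for $d=1$ and an infinite-dimensional family for $d\ge2$. The parameters include a function on the sphere at infinity.
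\item \emph{A spectrum with interior} (Theorem~\ref{T52}). For two players and an additive reference game, one explicit inequality separates $k=0$ from $k=1$. If $k=1$ and a nondegeneracy condition holds, one open disc lies in the spectrum of every nearby game. For $d\ge2$, each of its points is the cost of an infinite-dimensional family of equilibria.
\end{itemize}

The classification is local, and we do not treat eigenvalues of $M$ on the imaginary axis. The effect itself can be large: Theorem~\ref{T53} gives an explicit long segment in the spectrum of a symmetric game with $d\ge3$.

A game whose spectrum contains a disc, in every dimension, is
\[
dX=-(3-u_1-u_2)X\,dt+\sqrt2\,dW,\qquad r_i=4+\tfrac12u_i^2+4u_j,\qquad u_i\in[-1,1],
\]
where $j\neq i$. It satisfies all the assumptions of \cite{GKPP}. Hence the uniqueness mentioned in the introduction of \cite{GKPP} must be read as uniqueness for one equation, with the opponent's strategy frozen.

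Our linear estimates adapt the semigroup method of Da Prato and Lunardi \cite{DPL}. That an Ornstein--Uhlenbeck operator with outward drift has nonconstant bounded harmonic functions is known; see \cite{PZ}. Measuring indeterminacy by counting eigenvalues is familiar from rational expectations models \cite{BK}.

Section 2 sets up the game, and Section 3 solves the linearized problem. Section 4 constructs solutions of the coupled HJB equation and proves the a priori estimate that shows no nearby equilibrium is missed. The main theorems are in Section 5. The appendix proves a verification lemma.

\section{Problem Description}

There are $N\ge2$ players. Player $i$ has a compact interval $U_i$ of actions, and $U=\prod_iU_i$. Functions of $u\in U$ are extended to $\prod_i\mathcal P(U_i)$ by integration against product measures. We write
\[
\partial_i=\partial/\partial u_i,\qquad D=x\cdot\nabla,\qquad \jx=(1+|x|^2)^{1/2}.
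\]
A \emph{game} is a quadruple $G=(a,m,\tilde b,r)$. Here $a$ is a symmetric, uniformly positive definite matrix field on $\Rd$. The functions $m$, $\tilde b$ and $r=(r_1,\dots,r_N)$ map $\Rd\times U$ to $\RR$, $\Rd$ and $\RR^N$, and $\inf m>0$. All four are bounded and have bounded continuous derivatives up to order five. With the $C^5_b$ norm $\|G\|$, the games form an open subset of a Banach space. The state satisfies
\begin{equation}\label{sde}
dX(t)=\bigl[-m(X(t),v(t))X(t)+\tilde b(X(t),v(t))\bigr]dt+\sqrt{2a(X(t))}\,dW(t).
\end{equation}

As in \cite{GKPP}, an admissible strategy $v_i$ is a $\mathcal P(U_i)$-valued non-anticipative functional of the state, and \eqref{sde} is solved in the weak sense; see \cite[Section 2.2]{ABG}. A strategy is stationary if $v_i(t)=v_i(X(t))$ for a measurable map $v_i$. We let $\cS$ denote the set of stationary profiles, identified when they agree a.e. A profile is \emph{pure} if its values are Dirac masses, and it is then regarded as a map into $U$.

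Let $\cL^uf=\tr(a\nabla^2f)-m(x,u)Df+\tilde b(x,u)\cdot\nabla f$. For every real $n$,
\begin{equation}\label{lyap}
\cL^u\jx^n=\bigl(-n\,m(x,u)+o(1)\bigr)\jx^n\quad\text{as }|x|\to\infty,\text{ uniformly in }u.
\end{equation}
So each moment of $X(T)$ is bounded in $T$ under any admissible profile. Moreover, once constants are added to make the costs nonnegative, every two-player game satisfies Assumptions 1 and 2(i) of \cite{GKPP}, with Lyapunov function $\jx^n$ for large $n$.

\subsection{Ergodic Cost Criterion}
Player $i$ minimizes
\[
\rho_i(x,v)=\limsup_{T\to\infty}\frac1T\log\EE^v_x\Bigl[e^{\int_0^Tr_i(X(t),v(t))\,dt}\Bigr].
\]
A \emph{stationary Nash equilibrium} is a profile $v\in\cS$ such that $\rho_i(x,v)\le\rho_i(x,v_i',v_{-i})$ for all $i$, all $x$ and all admissible $v_i'$.

Call $\psi\in W^{2,2d}_{loc}(\Rd)$ \emph{tempered} if $C^{-1}\jx^{-n}\le\psi\le C\jx^n$ for some $C,n>0$. The next lemma is a version of the characterization in \cite[Section 5]{GKPP}. We need it for $N$ players and without ADAC, so we prove it in the appendix.

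\begin{lemma}\label{L21}
A profile $v\in\cS$ is a Nash equilibrium if and only if there are $\lambda\in\RR^N$ and tempered functions $\psi_i$ with $\psi_i(0)=1$ such that, a.e.\ and for each $i$,
\begin{equation}\label{hjb}
\lambda_i\psi_i=\cL^{v}\psi_i+r_i(x,v)\psi_i=\min_{u_i\in U_i}\bigl[\cL^{u_i,v_{-i}}\psi_i+r_i(x,u_i,v_{-i})\psi_i\bigr].
\end{equation}
In that case $\lambda_i=\rho_i(x,v)$ for all $x$, and $v$ determines the $\psi_i$.
\end{lemma}

The \emph{spectrum} $\Sigma(G)\subset\RR^N$ is the set of all such $\lambda$. Put $\varphi_i=\log\psi_i$ and
\[
F_i(x,u,p,q)=r_i(x,u)-m(x,u)\,p+\tilde b(x,u)\cdot q,\qquad p\in\RR,\ q\in\Rd.
\]
Then \eqref{hjb} says that
\begin{equation}\label{log}
\tr(a\nabla^2\varphi_i)+\nabla\varphi_i\cdot a\nabla\varphi_i+F_i(x,v,D\varphi_i,\nabla\varphi_i)=\lambda_i
\end{equation}
and that $v_i(x)$ is supported on the minimizers of $F_i(x,\cdot,v_{-i}(x),D\varphi_i,\nabla\varphi_i)$.

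We fix a reference game $G^0=(I,m^0(u),0,r^0(u))$, whose data do not depend on $x$.

\begin{assumption}\label{A1}
There is an interior point $u^0$ of $U$ with the following properties.
\begin{itemize}
\item[(i)] For each $i$, the point $u_i^0$ is the only minimizer of $r_i^0(\cdot,u^0_{-i})$ on $U_i$, and $\partial_i^2r_i^0(u^0)>0$.
\item[(ii)] The matrices $J=\bigl(\partial_j\partial_ir_i^0(u^0)\bigr)_{i,j}$ and $\Theta=\operatorname{diag}\bigl(\partial_im^0(u^0)\bigr)$ are invertible.
\end{itemize}
\end{assumption}

Set $\lambda^0=r^0(u^0)$, $m_0=m^0(u^0)$, $\Gamma=\bigl(\partial_jr_i^0(u^0)\bigr)_{i,j}$ and
\begin{equation}\label{M}
M=m_0I-\Gamma J^{-1}\Theta.
\end{equation}

Our plan is as follows. The constant profile $u^0$ is an equilibrium of $G^0$, with $\varphi=0$ and $\lambda=\lambda^0$. Let $(w,\nu,y)$ be a first-order variation of $(\varphi,\lambda,v)$. The minimization conditions give $Jy=\Theta Dw$, and \eqref{log} then gives
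\begin{equation}\label{lin}
\cM w:=\Delta w-M\,Dw=\nu.
\end{equation}
We first solve this linear system, and then show that its solutions parametrize all nearby equilibria of all nearby games.

\section{The linearized eigenvalue problem in $\Rd$}

Fix $\alpha=\frac12$. Let $\cY$ be the Banach algebra of bounded $\alpha$-H\"older functions on $\Rd$, with norm $\|f\|_\infty+[f]_\alpha$. Let $\cX$ be the Banach space of all $w\in C^2(\Rd)$ with $w(0)=0$ and
\[
\|w\|_\cX:=\|\nabla w\|_\cY+\|\nabla^2w\|_\cY+\|Dw\|_\cY<\infty.
\]
When we construct an element of $\cX$, we subtract its value at $0$ without comment. Integration along rays gives
\begin{equation}\label{growth}
|w(x)-w(0)|\le\|\nabla w\|_\infty+\|Dw\|_\infty\log^+|x|.
\end{equation}
In particular, $e^w$ is tempered for $w\in\cX$.

\begin{assumption}\label{A2}
The matrix $M$ has no eigenvalue on the imaginary axis.
\end{assumption}

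Write $\RR^N=E_+\oplus E_-$, where $E_+$ and $E_-$ are the spectral subspaces of $M$ for the right and left half-planes. Put $k=\dim E_-$ and
\[
\cK=\{(w,\nu)\in\cX^N\times\RR^N:\cM w=\nu\}.
\]

\begin{theorem}\label{T31}
Let Assumption \ref{A2} hold.
\begin{itemize}
\item[(i)] For all $w\in\cX^N$ we have $\|w\|_\cX\le C(\|\cM w\|_\cY+\|\nabla w\|_\infty)$.
\item[(ii)] The map $(w,\nu)\mapsto\cM w-\nu$ from $\cX^N\times\RR^N$ to $\cY^N$ has a bounded right inverse.
\item[(iii)] If $(w,\nu)\in\cK$, then $w$ takes values in $E_-$ and $\nu\in E_-$. There is a bounded linear injection $(\theta,g)\mapsto(w_{\theta,g},-M\theta)$ into $\cK$, defined for $\theta\in E_-$ and $g\in L^\infty(\mathbb S^{d-1};E_-)$ of mean zero.
\item[(iv)] We have $\cK=\{0\}$ if $k=0$, $\dim\cK=2k$ if $d=1$, and $\dim\cK=\infty$ if $k\ge1$ and $d\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
The operator $\cM$ respects the splitting, so we treat $E_+$ and $E_-$ separately. On $E_+$ put $A=M^{-1}$ and $s=-1$. On $E_-$ put $A=-M^{-1}$ and $s=1$. In both cases the spectrum of $A$ lies in the open right half-plane, and
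\[
\cB:=A\cM=A\Delta+sD.
\]
For $\tau>0$, let $T_\tau$ be the Fourier multiplier with symbol $\exp(-\tau|\xi|^2A)$. It is convolution with $\tau^{-d/2}K(\cdot/\sqrt\tau)$, where $K$ is a matrix-valued Schwartz function with integral $I$. Hence, for $j\ge1$,
\begin{equation}\label{heat}
\|\nabla^jT_\tau f\|_\infty\le C_j\tau^{-j/2}\min\bigl\{\|f\|_\infty,\ \tau^{\alpha/2}[f]_\alpha,\ \tau^{1/2}\|\nabla f\|_\infty\bigr\}.
\end{equation}
Taking Fourier transforms shows that, on tempered distributions,
\begin{equation}\label{comm}
\partial_\tau T_\tau=A\Delta T_\tau,\qquad T_\tau D=(D+2\tau A\Delta)T_\tau.
\end{equation}
If $\tau(t)>0$ and $\tau'(t)=e^{2st}$, then $W(t,x)=(T_{\tau(t)}f)(e^{st}x)$ solves $\partial_tW=\cB W$. Let $S_tf$ denote this solution for $\tau(t)=(e^{2st}-1)/(2s)$, $t>0$. Since $1+2s\tau(t)=e^{2st}$, \eqref{comm} gives $S_t\cB=\cB S_t$.

\emph{Step 1: proof of (i).} For $f\in\cY$, put $\mathcal If=\int_0^1S_tf\,dt$. On $(0,1]$, $\tau(t)$ is comparable to $t$, so $\|\nabla^jS_tf\|_\infty\le Ct^{(\alpha-j)/2}[f]_\alpha$. Thus $\nabla\mathcal If$ and $\nabla^2\mathcal If$ are bounded. For $|x-x'|=\varrho\le1$,
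\[
|\nabla^2\mathcal If(x)-\nabla^2\mathcal If(x')|\le C[f]_\alpha\Bigl(\int_0^{\varrho^2}t^{\frac\alpha2-1}dt+\varrho\int_{\varrho^2}^1t^{\frac{\alpha-3}2}dt\Bigr)\le C[f]_\alpha\varrho^\alpha.
\]
Therefore
\begin{equation}\label{schauder}
\|\nabla\mathcal If\|_\cY+\|\nabla^2\mathcal If\|_\cY\le C\|f\|_\cY,\qquad\cB\mathcal If=S_1f-f.
\end{equation}
If the components of $w$ are in $\cX$, then $\partial_tS_tw=S_t\cB w$, so $w=S_1w-\mathcal I\cB w$. By \eqref{heat}, the first three derivatives of $S_1w$ are bounded by $C\|\nabla w\|_\infty$. Together with \eqref{schauder} and the identity
\begin{equation}\label{Dw}
Dw=s(\cB w-A\Delta w),
\end{equation}
this proves (i).

\emph{Step 2: the subspace $E_+$.} Here $\tau(t)\uparrow\frac12$. For $t\ge1$ and $j\ge1$ we have $\|\nabla^jS_tf\|_\infty\le Ce^{-jt}\|f\|_\infty$, and $S_tf\to(T_{1/2}f)(0)$ pointwise. Hence
\[
w=-\int_0^\infty\bigl(S_tf-(S_tf)(0)\bigr)dt\quad\text{solves}\quad\cB w=f-(T_{1/2}f)(0).
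\]
By \eqref{schauder} and \eqref{Dw}, $\|w\|_\cX\le C\|f\|_\cY$. This proves (ii) on $E_+$.

If $\cB w$ is a constant, then $S_tw-w$ is constant in $x$. So $\|\nabla w\|_\infty=\|\nabla S_tw\|_\infty\le Ce^{-t}\|\nabla w\|_\infty$ for all $t$, and $w=0$. Thus the $E_+$ component of every element of $\cK$ vanishes.

\emph{Step 3: the subspace $E_-$.} The integral in Step 2 may now diverge. We correct it with a solution that exists for all real $t$, namely
\[
W(t,x)=(T_{e^{2t}/2}f)(e^tx).
\]
By \eqref{heat}, $\|\nabla^jW(t)\|_\infty\le Ce^{\alpha t}[f]_\alpha$ for $j\ge1$. Also $W(t,x)\to f(0)$ as $t\to-\infty$. For $t\ge1$,
\[
W(t,x)-S_tf(x)=\int_{(e^{2t}-1)/2}^{e^{2t}/2}(A\Delta T_\tau f)(e^tx)\,d\tau,
\]
so $\|\nabla^j(W(t)-S_tf)\|_\infty\le Ce^{-2t}\|f\|_\infty$ for $j\ge0$. Define
\[
w=-\mathcal If+\int_{-\infty}^1\bigl(W(t)-W(t,0)\bigr)dt+\int_1^\infty\bigl(W(t)-S_tf\bigr)dt.
\]
The first three derivatives of both integrals are bounded by $C\|f\|_\cY$, and
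\[
\cB w=-(S_1f-f)+(W(1)-f(0))-(W(1)-S_1f)=f-f(0).
\]
As before, $\|w\|_\cX\le C\|f\|_\cY$.

It remains to solve the equation with a constant right side. For $\theta$ and $g$ as in (iii), set
\begin{equation}\label{poisson}
w_{\theta,g}=T_{1/2}\bigl(\theta\log|x|+g(x/|x|)\bigr).
\end{equation}
By \eqref{comm}, $\cB T_{1/2}=T_{1/2}D$. As distributions, $D\log|x|=1$ and $D[g(x/|x|)]=0$. Hence $\cB w_{\theta,g}=\theta$, that is, $\cM w_{\theta,g}=-M\theta$.

The function $\log|x|$ is the sum of a compactly supported integrable function and a Lipschitz function. So all derivatives of $w_{\theta,g}$ of positive order are bounded, and \eqref{Dw} gives $\|w_{\theta,g}\|_\cX\le C(|\theta|+\|g\|_\infty)$. Adding $w_{f(0),0}$ to $w$ completes the proof of (ii).

The symbol of $T_{1/2}$ is smooth and invertible at every $\xi$, so only constants are mapped to constants. Hence $(\theta,g)\mapsto w_{\theta,g}$ is injective, and (iii) follows.

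Finally, for $d=1$ an element of $\cK$ is determined by $(\nu,w'(0))\in E_-^2$, and the pairs $(\theta,g)$ form a space of dimension $2k$. With (iii), this proves (iv).
\end{proof}

\begin{remark}
Formula \eqref{poisson} is a Poisson integral, and $\theta\log|x|+g(x/|x|)$ is its boundary datum at infinity. The Lyapunov condition \eqref{lyap} involves $m$ but not $M$, and it does not restrict this datum.
\end{remark}

\section{The coupled HJB equation near the reference game}

For $v\in\cS$, put
\[
\dist(v,u^0)=\operatorname*{ess\,sup}_x\ \max\bigl\{|u_i-u_i^0|:1\le i\le N,\ u_i\in\operatorname{supp}v_i(x)\bigr\}.
\]

\begin{lemma}\label{L41}
Let Assumption \ref{A1} hold. There is $\eta_0>0$ with the following property. If $\|G-G^0\|$, $\dist(v,u^0)$, $|p|$ and $|q|$ are at most $\eta_0$, then for a.e.\ $x$ the function $F_i(x,\cdot,v_{-i}(x),p,q)$ has exactly one minimizer on $U_i$. Any critical point within $\eta_0$ of $u_i^0$ is this minimizer.
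\end{lemma}

\begin{proof}
The function is within $C\eta_0$ of $r_i^0(\cdot,u^0_{-i})$ in $C^2(U_i)$. For small $\eta_0$ it is therefore strictly convex on a fixed interval around $u_i^0$, and outside this interval it exceeds its value at $u_i^0$.
\end{proof}

Let $\cZ=\cX^N\times\RR^N\times\cY^N$ and $z^0=(0,\lambda^0,u^0)$. For $z=(\varphi,\lambda,v)$ near $z^0$, let $\Phi(G,z)\in\cY^N\times\cY^N$ have the components
\begin{gather*}
\tr(a\nabla^2\varphi_i)+\nabla\varphi_i\cdot a\nabla\varphi_i+F_i(x,v,D\varphi_i,\nabla\varphi_i)-\lambda_i,\\
\partial_iF_i(x,v,D\varphi_i,\nabla\varphi_i),\qquad i=1,\dots,N.
\end{gather*}

\begin{theorem}\label{T41}
Let Assumptions \ref{A1} and \ref{A2} hold. There are $\delta>0$, a neighbourhood $\mathcal N$ of $z^0$, and a $C^2$ map $z(G,\kappa)=(\varphi,\lambda,v)(G,\kappa)\in\cZ$, defined for $\|G-G^0\|<\delta$ and for $\kappa\in\cK$ with $\|\kappa\|<\delta$, with the following properties.
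\begin{itemize}
\item[(i)] The map $z(G,\cdot)$ is a bijection onto the set of zeros of $\Phi(G,\cdot)$ in $\mathcal N$.
\item[(ii)] We have $z(G^0,0)=z^0$ and $\partial_\kappa z(G^0,0)(w,\nu)=(w,\nu,J^{-1}\Theta Dw)$.
\item[(iii)] The profile $v(G,\kappa)$ is a pure stationary Nash equilibrium of $G$ with cost $\lambda(G,\kappa)$. Distinct $\kappa$ give distinct equilibria.
\end{itemize}
\end{theorem}

\begin{proof}
For $f\in C^1_b(\Rd\times U)$ we have $\|f(\cdot,v(\cdot))\|_\cY\le C\|f\|_{C^1}(1+\|v\|_\cY)$. Apply this to the integral remainders in Taylor's formula, and use that $\cY$ is an algebra. It follows that $(f,v)\mapsto f(\cdot,v(\cdot))$, which is linear in $f$, is a $C^2$ map into $\cY$ for $f\in C^4_b$ and $v$ near $u^0$ in $\cY^N$. Hence $\Phi$ is $C^2$.

We have $\Phi(G^0,z^0)=0$ and
\[
\partial_z\Phi(G^0,z^0)(w,\nu,y)=\bigl(\Delta w-m_0Dw+\Gamma y-\nu,\ Jy-\Theta Dw\bigr).
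\]
This equals $(f,f')$ exactly when
\[
y=J^{-1}(\Theta Dw+f'),\qquad\cM w-\nu=f-\Gamma J^{-1}f'.
\]
By Theorem \ref{T31}, the derivative has a bounded right inverse, and its kernel is $\{(w,\nu,J^{-1}\Theta Dw):(w,\nu)\in\cK\}$. Thus $\cZ$ is the topological direct sum of this kernel and the range of the right inverse. The implicit function theorem, applied in the second summand, gives (i) and (ii).

After decreasing $\delta$, Lemma \ref{L41} shows that $v_i(x)$ minimizes $F_i$ at every $x$. The functions $e^{\varphi_i}$ are tempered, so $v(G,\kappa)$ is an equilibrium with cost $\lambda(G,\kappa)$ by Lemma \ref{L21}. By the same lemma, $v$ determines $(\varphi,\lambda)$, and hence $\kappa$.
\end{proof}

An arbitrary stationary equilibrium is only measurable, and it need not be pure. The next theorem shows that uniform closeness to $u^0$ is enough to place it in $\mathcal N$.

\begin{theorem}\label{T42}
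Let Assumptions \ref{A1} and \ref{A2} hold. There are $\varepsilon_0,C>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\|G-G^0\|\le\varepsilon$. Let $v$ be a stationary Nash equilibrium of $G$ with $\dist(v,u^0)\le\varepsilon$, and let $(\varphi,\lambda)$ be given by Lemma \ref{L21}. Then $v$ is pure, $z=(\varphi,\lambda,v)\in\cZ$, $\Phi(G,z)=0$, and $\|z-z^0\|_\cZ\le C\sqrt\varepsilon$.
\end{theorem}

\begin{proof}
Put $\eta=\sqrt\varepsilon$. The constants below do not depend on $\varepsilon$, $G$ or $v$.

\emph{Step 1: gradient bounds.} Since $|r(x,v(x))-\lambda^0|\le C\varepsilon$ a.e.\ and $\lambda_i=\rho_i(x,v)$, we have $|\lambda-\lambda^0|\le C\varepsilon$. For a.e.\ $x$, a point $u_i\in\operatorname{supp}v_i(x)$ is an interior minimizer of $F_i$. Hence
\[
\partial_im\;D\varphi_i=\partial_ir_i+\partial_i\tilde b\cdot\nabla\varphi_i,
\]
with the coefficients evaluated at $(x,u_i,v_{-i}(x))$. There $|\partial_im|\ge|\Theta_{ii}|/2$ and $|\partial_ir_i|+|\partial_i\tilde b|\le C\varepsilon$. So $|D\varphi_i|\le C\varepsilon(1+|\nabla\varphi_i|)$, and \eqref{hjb} gives
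\[
|\tr(a\nabla^2\psi_i)|\le C\varepsilon\,(\psi_i+|\nabla\psi_i|)\quad\text{a.e.}
\]
The unbounded drift does not appear in this inequality.

For any $x_0$, the function $\tilde\psi(y)=\psi_i(x_0+y/\eta)$ is thus a positive solution of a uniformly elliptic linear equation. Its coefficients are uniformly bounded, and its leading coefficients are uniformly Lipschitz. The Harnack inequality and the interior $W^{2,2d}$ estimate \cite[Corollary 9.25, Theorem 9.11]{GT} give $|\nabla\tilde\psi(0)|\le C\tilde\psi(0)$. Hence $|\nabla\varphi_i|\le C\eta$.

Now \eqref{log} gives $|\tr(a\nabla^2\varphi_i)|\le C\varepsilon$. Apply the $W^{2,2d}$ estimate to $\varphi_i-\varphi_i(x_0)$ on unit balls, and use Morrey's inequality. We obtain
\begin{equation}\label{first}
\|\nabla\varphi\|_\cY+\|D\varphi\|_\infty\le C\eta.
\end{equation}

\emph{Step 2: local regularity.} Put $p=D\varphi$ and $q=\nabla\varphi$. By Lemma \ref{L41}, $v$ is pure, and $\partial_iF_i(x,v,p_i,q_i)=0$ a.e.\ for all $i$. Consider the convex set of all $(x,u,p,q)$ with $|u-u^0|+|p|+|q|\le C\eta$. On it, the derivatives of the vectors $(\partial_iF_i)_i$ and $(F_i)_i$ with respect to $(x,u,p,q)$ are, respectively,
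\[
(0,J,-\Theta,0)+O(\eta)\quad\text{and}\quad(0,\Gamma,-m_0I,0)+O(\eta).
\]
Define $\zeta=(F_i(x,v,p_i,q_i))_i+Mp-\lambda$, so that $|\zeta|\le C\eta$. For $x,x'$ outside a null set, write $\hat f=f(x)-f(x')$. The mean value theorem, applied to the first vector and then to the second, gives with \eqref{M}
\begin{equation}\label{incr}
|\hat v-J^{-1}\Theta\hat p|+|\hat\zeta|\le C\eta\bigl(|\hat p|+|\hat q|+|x-x'|\bigr).
\end{equation}
So $v$ and $\zeta$ have locally $\alpha$-H\"older versions, and $\varphi\in C^{2,\alpha}_{loc}$ by \cite[Theorem 9.19]{GT}. Equation \eqref{log} now reads
\begin{equation}\label{pert}
(\cM\varphi)_i=-\zeta_i-\tr\bigl((a-I)\nabla^2\varphi_i\bigr)-\nabla\varphi_i\cdot a\nabla\varphi_i.
\end{equation}

\emph{Step 3: the global estimate.} We do not yet know that $\|\varphi\|_\cX$ is finite, so we use a logarithmic cutoff. Let $\chi:\RR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_n(x)=\chi(n^{-1}\log\jx)$ and $w=\chi_n\varphi\in\cX^N$.

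For $1\le j\le3$ we have $|\nabla^j\chi_n|\le Cn^{-1}\jx^{-j}$. By \eqref{growth} and \eqref{first}, $|\varphi|\le C\eta n$ on the support of $\chi_n$. Hence $\varphi\nabla\chi_n$, $\varphi\nabla^2\chi_n$, $\varphi D\chi_n$ and $\nabla\chi_n\otimes\nabla\varphi$ have $\cY$-norm at most $C\eta$, uniformly in $n$. It follows that
\[
\|\nabla w\|_\infty+\|Dw-\chi_nD\varphi\|_\cY+\|\nabla^2w-\chi_n\nabla^2\varphi\|_\cY\le C\eta.
\]
Multiply \eqref{incr} by $\chi_n(x)$, and use $\chi_n(x)|\hat p|\le|\widehat{\chi_np}|+C\eta|x-x'|$. This gives $\|\chi_n\zeta\|_\cY\le C\eta(1+\|\chi_nD\varphi\|_\cY)$. Multiplying \eqref{pert} by $\chi_n$, we conclude that
\[
\|\cM w\|_\cY\le C\eta\,(1+\|w\|_\cX).
\]
For small $\varepsilon_0$, Theorem \ref{T31}(i) yields $\|w\|_\cX\le C\eta$. Letting $n\to\infty$ gives $\|\varphi\|_\cX\le C\eta$. Then \eqref{incr} gives $\|v-u^0\|_\cY\le C\eta$.
\end{proof}

\section{The set of Nash equilibria}

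Let $\mathcal E_\varepsilon(G)$ be the set of all stationary Nash equilibria $v$ of $G$ with $\dist(v,u^0)<\varepsilon$.

\begin{theorem}\label{T51}
Let Assumptions \ref{A1} and \ref{A2} hold. For every sufficiently small $\varepsilon>0$ there is $\varepsilon'>0$ such that, whenever $\|G-G^0\|<\varepsilon'$, the $C^2$ map $\kappa\mapsto v(G,\kappa)$ is a bijection from an open neighbourhood of $0$ in $\cK$ onto $\mathcal E_\varepsilon(G)$. For these games the following hold.
\begin{itemize}
\item[(i)] If $k=0$, then $\mathcal E_\varepsilon(G)$ is a single point.
\item[(ii)] If $k\ge1$, then $\mathcal E_\varepsilon(G)$ is a $2k$-parameter family for $d=1$ and an infinite-dimensional family for $d\ge2$. The costs of its members, projected to $E_-$ along $E_+$, cover a nonempty open subset of $E_-$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\varepsilon<\min(\varepsilon_0,\delta)$ so small that the closed ball of radius $C\sqrt\varepsilon$ about $z^0$ lies in $\mathcal N$. The set of $\kappa$ with $\|\kappa\|<\delta$ and $\dist(v(G,\kappa),u^0)<\varepsilon$ is open. It contains $0$ if $\varepsilon'\le\varepsilon$ is small. By Theorem \ref{T41}(iii) it maps injectively into $\mathcal E_\varepsilon(G)$, and by Theorems \ref{T42} and \ref{T41}(i) it maps onto. The dimensions are given by Theorem \ref{T31}(iv).

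The derivative of the projected cost at $(G^0,0)$ is $(w,\nu)\mapsto\nu$, which maps $\cK$ onto $E_-$. For small $\varepsilon'$ the derivative at $(G,0)$ is still onto, and the last claim follows.
\end{proof}

We now turn to the setting of \cite{GKPP}. Additivity is imposed on the reference game only, so the conclusions cover both additive and non-additive perturbations.

\begin{assumption}\label{A3}
There are two players, and each of $m^0$, $r_1^0$, $r_2^0$ is the sum of a function of $u_1$ and a function of $u_2$.
\end{assumption}

Under Assumptions \ref{A1} and \ref{A3}, $J$ is diagonal and $\Gamma$ has zero diagonal. Hence
\[
M=\begin{pmatrix}m_0&-c_1\\-c_2&m_0\end{pmatrix},\qquad c_i=\frac{\partial_jr_i^0\;\partial_jm^0}{\partial_j^2r_j^0}(u^0),\quad j\ne i.
\]
If $c_1c_2>m_0^2$, put
\[
c=\sqrt{c_1c_2},\quad\gamma=c-m_0,\quad\mu=c+m_0,\quad e=(c_1,c),\quad\ell=(c,-c_1).
\]
Then $Me=-\gamma e$, $M^{\mathsf T}\ell=\mu\ell$ and $\ell\cdot e=0$.

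For small $p\in\RR^2$, let $V(p)$ be the solution near $u^0$ of $\partial_ir_i^0(u)=p_i\,\partial_im^0(u)$, $i=1,2$. Put $H_i(p)=r_i^0(V(p))-m^0(V(p))p_i$, so that $H'(0)=-M$. Define
\[
q_1=\ell_1e_1^2+\ell_2e_2^2=c\,c_1(c_1-c),\qquad q_2=\tfrac12\,\ell\cdot H''(0)[e,e].
\]
Note that $q_1=0$ only when $c_1=c_2>0$.

\begin{theorem}\label{T52}
Let Assumptions \ref{A1} and \ref{A3} hold.
\begin{itemize}
\item[(i)] If $c_1c_2<m_0^2$, then Theorem \ref{T51} applies with $k=0$. If $c_1c_2>m_0^2$, it applies with $k=1$.
\item[(ii)] Let $c_1c_2>m_0^2$. Suppose that $(q_1,q_2)\neq(0,0)$ if $d\ge2$, and that $(2\gamma+\mu)q_1+q_2\ne0$ if $d=1$. Then there is an open disc $\Omega\subset\RR^2$ such that $\Omega\subset\Sigma(G)$ for all $G$ in a neighbourhood of $G^0$. If $d\ge2$, then in each of these games every point of $\Omega$ is the cost of an infinite-dimensional family of pure stationary Nash equilibria.
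\end{itemize}
\end{theorem}

\begin{proof}
The eigenvalues of $M$ are $m_0\pm\sqrt{c_1c_2}$, which gives (i). To first order, the costs in (ii) move only along $e$. We obtain a second direction at second order.

\emph{Step 1: the second variation.} Let $h\in\cX$ solve $\Delta h+\gamma Dh=0$, so that $\kappa_0=(he,0)\in\cK$. By Theorem \ref{T41}, along the curve $t\mapsto z(G^0,t\kappa_0)$ we have, in $\cX^2\times\RR^2$,
\[
\varphi=t\,he+t^2\varphi^{(2)}+o(t^2),\qquad\lambda=\lambda^0+t^2\lambda^{(2)}+o(t^2).
\]
On this curve $v=V(D\varphi)$, so $\Delta\varphi_i+|\nabla\varphi_i|^2+H_i(D\varphi)=\lambda_i$. Take the terms of order $t^2$ and pair them with $\ell$. With $\mathcal O=\Delta-\mu D$, this gives
\[
\mathcal O(\ell\cdot\varphi^{(2)})+q_1|\nabla h|^2+q_2(Dh)^2=\ell\cdot\lambda^{(2)}.
\]
Let $\pi$ be the centred Gaussian measure with covariance $\mu^{-1}I$. It is invariant for $\mathcal O$, and $\varphi^{(2)}$ has bounded first and second derivatives. Integrating against $\pi$, we get
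\begin{equation}\label{second}
\ell\cdot\lambda^{(2)}=q_1\|\nabla h\|_{L^2(\pi)}^2+q_2\|Dh\|_{L^2(\pi)}^2.
\end{equation}

\emph{Step 2: a choice of $h$ for which \eqref{second} is nonzero.} For $d=1$, take $h'(x)=\exp(-\gamma x^2/2)$. The right side of \eqref{second} is then a positive multiple of $q_1+q_2/(2\gamma+\mu)$.

For $d\ge2$, let $Y_n$ be a nonzero real spherical harmonic of degree $n\ge1$, and define $h_n$ by $h_ne=w_{0,Y_ne}$ in \eqref{poisson}. This function is nonconstant and bounded, with bounded derivatives. The kernel of $T_{1/2}$ is radial, so $h_n(x)=f_n(|x|)Y_n(x/|x|)$ for some $f_n$. Hence $h_n$ is orthogonal in $L^2(\pi)$ to all polynomials of degree less than $n$. The self-adjoint operator $-\mathcal O$ has eigenvalue $\mu j$ on the Hermite polynomials of degree $j$, and $\mathcal Oh_n=-(\gamma+\mu)Dh_n$. With norms in $L^2(\pi)$, it follows that
\[
(\gamma+\mu)^2\|Dh_n\|^2=\|\mathcal Oh_n\|^2\ge\mu n\,\langle-\mathcal Oh_n,h_n\rangle=\mu n\|\nabla h_n\|^2.
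\]
So $\|Dh_n\|/\|\nabla h_n\|\to\infty$, and \eqref{second} is nonzero for $h=h_n$ with $n$ large.

\emph{Step 3: conclusion.} Since $\ell\cdot e=0$ and $\ell\cdot\lambda^{(2)}\neq0$, the vectors $e$ and $\lambda^{(2)}$ are independent. By Theorem \ref{T31}(iii) there is $\kappa_1=(w,e)\in\cK$. As $t\to0$,
\[
\partial_\kappa\lambda(G^0,t\kappa_0)\kappa_0=2t\lambda^{(2)}+o(t),\qquad\partial_\kappa\lambda(G^0,t\kappa_0)\kappa_1=e+o(1).
\]
Fix a small $t\ne0$ for which these two vectors are independent. Let $\cK'$ be a closed complement of $\operatorname{span}\{\kappa_0,\kappa_1\}$ in $\cK$. By the implicit function theorem, the equation
\[
\lambda(G,\,t_0\kappa_0+t_1\kappa_1+\kappa')=\bar\lambda
\]
has a solution $(t_0,t_1)$ near $(t,0)$ for all $G$ near $G^0$, all $\bar\lambda$ in a disc $\Omega$ about $\lambda(G^0,t\kappa_0)$, and all $\kappa'$ in a ball of $\cK'$. Distinct $\kappa'$ give distinct equilibria, and $\dim\cK'=\infty$ when $d\ge2$.
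\end{proof}

As an example, take $\beta>2$, $c_1,c_2\in\RR$, $U_i=[-1,1]$ and
\begin{equation}\label{example}
m^0(u)=\beta-u_1-u_2,\qquad r_i^0(u)=|c_i|+\tfrac12u_i^2-c_iu_j,\quad j\ne i.
\end{equation}
Assumptions \ref{A1} and \ref{A3} hold with $u^0=0$ and $m_0=\beta$, and the $c_i$ agree with those defined above. Here $V(p)=-p$, and the quadratic part of $H_i$ is $-\frac12p_i^2-p_1p_2$. When $c_1c_2>\beta^2$, it follows that
\[
q_2=-\tfrac12q_1-(c-c_1)c_1c=\tfrac12q_1.
\]
So Theorem \ref{T52}(ii) applies in every dimension when $c_1c_2>\beta^2$, unless $c_1=c_2>0$. The game in the introduction has $\beta=3$ and $c_1=c_2=-4$.

In the remaining case $c_1=c_2>\beta$ we can exhibit equilibria far from $u^0$.

\begin{theorem}\label{T53}
Let $d\ge3$, and let $G^0$ be the game \eqref{example} with $c_1=c_2=c>\beta>2$. Then $(\lambda,\lambda)\in\Sigma(G^0)$ whenever $\beta-\frac32<\lambda<2c-\beta-\frac32$.
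\end{theorem}

\begin{proof}
Put $\bar H(p)=c+(c-\beta)p-\frac32p^2$. The hypothesis says that $\bar H(-1)<\lambda<\bar H(1)$. We seek a radial solution of $\Delta\varphi+|\nabla\varphi|^2+\bar H(D\varphi)=\lambda$. With $\varrho=|x|$ and $y=\varphi'(\varrho)$, the equation becomes
\[
y(\varrho)=\varrho^{1-d}\int_0^\varrho t^{d-1}\bigl(\lambda-\bar H(ty(t))-y(t)^2\bigr)dt.
\]
The contraction principle gives a solution near $0$, with $y/\varrho$ and $y'$ bounded. The function $p=\varrho y=D\varphi$ starts at $0$ and satisfies
\[
p'=\varrho\,(\lambda-\bar H(p))-p\,(d-2+p)/\varrho.
\]
The right side is negative at $p=1$ and, since $d\ge3$, positive at $p=-1$. So the solution is global and $|p|<1$. By \eqref{growth} applied along rays, $e^\varphi$ is tempered. The action $-p\in U_i$ minimizes $\frac12u_i^2+pu_i$. Hence $\psi_1=\psi_2=e^{\varphi-\varphi(0)}$ and $v_1=v_2=-p$ satisfy \eqref{hjb}, and Lemma \ref{L21} applies.
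\end{proof}

\begin{remark}
In this game the action $0$ is strictly dominant in the one-shot game and gives each player the cost $c$. Full cooperation, $u_1=u_2=1$, gives the cost $\frac12$. Theorem \ref{T53} provides stationary equilibria with costs arbitrarily close to $\frac12+(\beta-2)$, however large $c$ is, although the state does not appear in the running costs.
\end{remark}

\appendix
\section{}

We prove Lemma \ref{L21}. The method, exhaustion by balls followed by comparison outside a ball, is that of \cite{ABS,GKPP}.

\begin{proof}[Proof of Lemma \ref{L21}]
Fix $i$, and put $K=\|r_i\|_\infty$.

\emph{Step 1: growth rates.} Let $\psi$ be tempered, let $v$ be admissible, and put $Z_T=\exp\int_0^Tr_i(X(t),v(t))\,dt$. Write $\psi_T=\psi(X(T))$. For $0<\vartheta<1$, H\"older's inequality gives
\begin{align*}
\EE[Z_T\psi_T]&\le\EE[Z_T]^{1-\vartheta}\,\EE\bigl[Z_T\psi_T^{1/\vartheta}\bigr]^\vartheta,\\
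\EE[Z_T]&\le\EE[Z_T\psi_T]^{1-\vartheta}\,\EE\bigl[Z_T\psi_T^{1-1/\vartheta}\bigr]^\vartheta.
\end{align*}
The moments of $X(T)$ are bounded in $T$, so the last factor in each line is at most $C_\vartheta e^{\vartheta KT}$. Letting $T\to\infty$ and then $\vartheta\downarrow0$, we find
\[
\rho_i(x,v)=\limsup_{T\to\infty}T^{-1}\log\EE[Z_T\psi_T].
\]
Suppose that $(\cL^{v(t)}+r_i-\lambda)\psi\ge0$ along the path. By the It\^o--Krylov formula, $e^{-\lambda t}Z_t\psi_t$ is a local submartingale. It is a submartingale because $\sup_{t\le T}|X(t)|$ has all moments. Hence $\rho_i(x,v)\ge\lambda$. The same statement holds with both inequalities reversed.

\emph{Step 2: comparison outside a ball.} Let $v\in\cS$ and $P_\lambda=\cL^v+r_i(x,v)-\lambda$, with $\lambda$ in a bounded set. By \eqref{lyap}, for every large $n$ there is $R_n$ such that
\[
P_\lambda\jx^n<0<P_\lambda\jx^{-n}\quad\text{for }|x|\ge R_n.
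\]
Suppose that $P_\lambda f\ge0$ in the annulus $\{R_n<|x|<R\}$ and that $f\le0$ on its boundary. The weak maximum principle \cite[Theorem 9.1]{GT}, applied to $f/\jx^n$, gives $f\le0$ in the annulus. The same argument covers $R=\infty$ when $f^+=o(\jx^n)$.

\emph{Step 3: a tempered eigenfunction.} Let $(\lambda_R,\psi_R)$ be the principal Dirichlet eigenpair of $\cL^v+r_i(x,v)$ in the ball $B_R$, with $\psi_R(0)=1$ \cite{BNV}. The $\lambda_R$ increase with $R$ and are at most $K$. By the Harnack inequality and interior estimates, a subsequence converges to a pair $(\lambda,\psi)$ with $\psi>0$, $\psi\in W^{2,2d}_{loc}$ and $P_\lambda\psi=0$.

Step 2 gives $\psi_R\le C\jx^n$ uniformly in $R$. Applied to $C^{-1}\jx^{-n}-\psi$ with $C$ large, it gives the lower bound. So $\psi$ is tempered, and $\lambda=\rho_i(x,v)$ by Step 1.

\emph{Step 4: uniqueness.} Let $\psi$ and $\psi'$ be tempered, with $P_\lambda\psi\le0=P_\lambda\psi'$. Choose $n$ so large that $\psi'=o(\jx^n)$, and put $t=\max_{\bar B_{R_n}}\psi'/\psi$. By Step 2, $\psi'-t\psi\le0$ on $\Rd$, with equality at some point. The strong maximum principle \cite[Theorem 9.6]{GT} gives $\psi'=t\psi$.

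\emph{Step 5: conclusion.} Suppose that \eqref{hjb} holds. By Step 1, $\rho_i(x,v)=\lambda_i\le\rho_i(x,v_i',v_{-i})$ for all admissible $v_i'$. By Step 4, $v$ determines $\psi_i$.

Conversely, let $v$ be an equilibrium, and take $(\lambda_i,\psi_i)$ from Step 3. Let $v_i'$ be a measurable selector of the minimum in \eqref{hjb}, and put $v'=(v_i',v_{-i})$. Then
\[
\bigl(\cL^{v'}+r_i(x,v')-\lambda_i\bigr)\psi_i\le0.
\]
Step 1 gives $\rho_i(x,v')\le\lambda_i$, and the equilibrium property forces equality. So the tempered eigenfunction of $v'$ from Step 3 has eigenvalue $\lambda_i$, and by Step 4 it equals $\psi_i$. The last display is therefore an equality, which proves \eqref{hjb}.
\end{proof}

\end{document}
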